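# EXPLICIT EQUIVALENCE THEOREMS FOR SINGULAR OPTIMAL DESIGNS IN GENERIC SMOOTH REGRESSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

The equivalence theorem for a singular design asserts the existence of a suitable generalized inverse but does not supply it. For any smooth regression model on a compact manifold and almost every subsystem $K'\beta$, we show that the first derivatives of the regression function at the support points supply it, for all designs and all information functionals at once. For smooth criteria this gives an explicit efficiency bound which tends to one exactly along the optimizing sequences. For $c$-, $A$- and $D_s$-optimality it gives an exactly equivalent convex problem whose optimal matrices are nonsingular. Finally, for smooth strictly log-concave criteria, we determine the ranks of optimal designs that persist under perturbation of the model.

*AMS subject classifications.* 62K05, 90C25, 90C34.

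*Key words and phrases.* Optimal design, singular information matrix, generalized inverse, equivalence theorem, Sard's theorem.

**1. Introduction.** The equivalence theorem of Kiefer and Wolfowitz (1960) owes its usefulness to being explicit: one inverts a matrix and inspects a function on the design region. When only $s$ of the $k$ parameters are of interest, the optimal moment matrix $M$ may be singular, and this feature is lost. Silvey (1978) proposed inverting $M+HH'$, where the columns of $H$ span a complement of the range of $M$. Pukelsheim and Titterington (1983), quoted below as [PT], proved that every optimal design passes this test for some $H$.

Two difficulties remain in their theory. First, $H$ is constructed from a solution of the dual problem, so it is not available to someone who merely has a design to check. Second, their efficiency bound $1/d_g$ need not approach one along a sequence of designs whose efficiency does ([PT], Section 6). Other treatments compute directional derivatives at singular matrices (Gaffke, 1985), enlarge the region (Pázman, 1978), regularize (Atwood, 1980; Pronzato, 2009), or solve a conic program over a finite region (Sagnol, 2011).

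The present paper removes both difficulties for smooth models and all $K$ outside a null set. For one parameter of interest the answer is particularly simple: *the columns of $H$ may be taken from the derivatives of the regression function at the support points.*

Section 2 sets up the problem. Section 3 shows that, for almost every $K$, every design under which $K'\beta$ is estimable has enough derivatives for this purpose. Section 4 derives the test for an arbitrary information functional. In Section 5 we obtain, for smooth criteria, a function $\delta$ with
$$1/e\le\delta\le1+\kappa\sqrt{1-e}$$
for designs of efficiency $e$ near one. In the same circumstances $d_g$ is unbounded near every singular optimum. Section 6 gives the nonsingular reformulation for the $c$-, $A$- and $D_s$-criteria.

Excluding a null set of $K$ does not exclude singular designs. Section 7 shows that, with $d\ge1$ continuous factors, the ranks $r$ which occur on open sets of models are exactly those with $s\le r\le k$ and $r\ge sk/(s+d)$. On a finite region, however, all singular designs belong to exceptional $K$, and our main results say nothing about them.

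Some of the ingredients are old. Stationarity of the sensitivity function at interior support points is routinely used in examples. The closest relative of our construction is the vanishing-derivatives precertificate of Duval and Peyré (2015), which is a least-norm solution of an underdetermined system and is valid only under a further hypothesis. The tangent space computation in Theorem 1 is that of Terracini (1911). Generic nondegeneracy of optimal solutions is known in conic and semi-infinite programming (Alizadeh, Haeberly and Overton, 1997; Pataki and Tunçel, 2001; Jongen and Zwier, 1985), and Theorem 5(a) is of that type. In Theorem 1, by contrast, the model is fixed and one null set serves every design and every criterion.

**2. The design problem on a smooth region.** Let $\mathcal X$ be a compact $C^\infty$ Riemannian manifold without boundary. Its components may have different dimensions, the largest being $d$. Let $f:\mathcal X\to R^k$ be a $C^\infty$ function whose values span $R^k$. The columns of $\dot f(x)$ are the derivatives of $f$ along an orthonormal tangent basis, so that $\dot f'y$ is the gradient of $y'f$.

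Regions with boundary enter by reparametrization. The interval $[-1,1]$ is the image of a circle under $t=\cos\theta$, and then $\dot f\dot f'=(1-t^2)(df/dt)(df/dt)'$. A cube is the image of a torus, and balls and simplices are images of spheres. Indeed, every compact semialgebraic set is the analytic image of a compact manifold of the same dimension (Bierstone and Milman, 1988, Theorem 0.1).

We shall use Glaeser's (1963) inequality. If $\phi\ge0$ is $C^2$ on $\mathcal X$, or on an open subset of a Euclidean space, then on each compact set
$$\|\nabla\phi\|^2\le\kappa\phi . \tag{1}$$
This follows by Taylor expansion in the direction $-\nabla\phi$. On $\mathcal X$ one may take for $\kappa$ twice a bound on the Hessian. Throughout, $\kappa$ denotes constants that do not depend on the design.

Write NND and PD for the nonnegative definite and positive definite matrices, $\ge$ for the Loewner ordering, and $\langle A,B\rangle=\operatorname{tr}A'B$. Let $K$ be a $k\times s$ matrix of rank $s$. A design is a probability measure $\xi$ on $\mathcal X$, with moment matrix $M=\int ff'\,d\xi$. It is *feasible* if the range of $M$ contains that of $K$. In that case put
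$$C=(K'M^-K)^{-1},\qquad a(x)=CK'M^-f(x)\quad(x\in\operatorname{supp}\xi).$$
Neither depends on the generalized inverse, and
$$\int fa'\,d\xi=KC,\qquad\int aa'\,d\xi=C. \tag{2}$$
Moreover $M\ge KCK'$. Conversely, $M\ge KC_0K'$ with $C_0\in\mathrm{PD}(s)$ implies feasibility and $C\ge C_0$ (Pukelsheim, 1993, Chapter 3).

Let $j$ be an information functional: nonnegative, concave and positively homogeneous on NND($s$), and positive on PD($s$). Let $v$ be the supremum of $j(C)$ over feasible designs. The efficiency of $\xi$ is $e(\xi)=j(C)/v$, and $\xi$ is optimal if $e(\xi)=1$. The subgradients of $\log j$ at $C$ form the set
$$\mathcal E(C)=\{E\in\mathrm{NND}(s):\ \langle C,E\rangle=1,\ \ j(C_1)\le j(C)\langle C_1,E\rangle\ \text{for all }C_1\in\mathrm{PD}(s)\}.$$

The duality theorem (Pukelsheim, 1980, Theorem 4; [PT], Theorem 1) provides a matrix $B\in\mathrm{NND}(k)$ with
$$f'Bf\le1\ \text{ on }\mathcal X,\qquad j(C_1)\le v\langle C_1,K'BK\rangle\ \text{ for all }C_1\in\mathrm{PD}(s). \tag{3}$$
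We call such a matrix a *certificate*. For every feasible design and every certificate,
$$1-e(\xi)=\int(1-f'Bf)\,d\xi+\langle M-KCK',B\rangle+\{\langle C,K'BK\rangle-j(C)/v\}, \tag{4}$$
and the three terms on the right are nonnegative.

LEMMA 1. *If $\xi$ is feasible, $B\in\mathrm{NND}(k)$ and $K'BK\in\mathcal E(C)$, then $1/e(\xi)\le\max_x f'Bf$.*

PROOF. A competing design with matrices $M_1$ and $C_1$ satisfies
$$j(C_1)/j(C)\le\langle C_1,K'BK\rangle\le\langle M_1,B\rangle\le\max_xf'Bf.\qquad\square$$

LEMMA 2. *Let $\xi$ be optimal and $B$ a certificate. Put $V=BK$ and $E=K'BK$. Then $E\in\mathcal E(C)$ and $MV=KCE$. On the support of $\xi$,*
$$f'Va=1,\qquad\dot f'Va=0.$$

PROOF. All three terms in (4) vanish. The third gives $\langle C,E\rangle=1$, which with (3) means $E\in\mathcal E(C)$.

The second gives $MB=KCK'B$. Hence $MV=KCE$, and at a support point $Bf=BMM^-f=Va$.

The first shows that $f'Bf$ takes its maximum value 1 at every support point. There its gradient $2\dot f'Bf$ is zero. $\square$

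Thus $V$ satisfies linear equations which involve only the support of the design. We now ask whether there are enough of them.

**3. Regular designs and generic subsystems.** For a feasible design define a quadratic form on the $k\times s$ matrices by
$$Q_\xi(V)=\int\{\|V'f\|^2+\|\dot f'Va\|^2\}\,d\xi .$$
As a form in $\operatorname{vec}V$ it has the matrix
$$\mathbf Q=I_s\otimes M+\int aa'\otimes\dot f\dot f'\,d\xi .$$
We call $\xi$ *regular* if $\mathbf Q$ is nonsingular. This property does not involve $j$, it can be checked directly, and every nonsingular design has it.

Let $\mathcal Z$ be the set of all finite sums $\sum_{i=1}^mf(x_i)u_i'$, with $u_i\in R^s$, for which some nonzero $k\times s$ matrix $W$ satisfies
$$W'f(x_i)=0,\qquad\dot f(x_i)'Wu_i=0\qquad(i=1,\dots,m). \tag{5}$$
We call $K$ *generic* if $K\notin\mathcal Z$. For nonsingular $R$, the substitution of $R'u_i$ for $u_i$ and of $W(R')^{-1}$ for $W$ shows that $KR$ is generic whenever $K$ is.

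THEOREM 1. (a) *For every $f$, the set $\mathcal Z$ has Lebesgue measure zero.*

(b) *If $K$ is generic, then every feasible design is regular and has $\operatorname{rank}M\ge sk/(s+d)$.*

(c) *Any given $K$ of rank $s$ is generic for the model $Af$, for almost every nonsingular $k\times k$ matrix $A$.*

PROOF. (a) For each $m$ consider the $C^\infty$ map
$$\Psi_m:(\mathcal X\times R^s)^m\to R^{k\times s},\qquad\Psi_m(x,u)=\sum_if(x_i)u_i'.$$
Equations (5) say that all partial derivatives of $\langle W,\Psi_m\rangle=\sum_if(x_i)'Wu_i$ vanish. So the differential of $\Psi_m$ is not onto, and $\Psi_m(x,u)$ is a critical value. The critical values of a $C^\infty$ map form a null set (Sard, 1942). Take the union over $m$ and over the components of the domain.

(b) Suppose $Q_\xi(V)=0$ with $V\ne0$. By continuity, $V'f=0$ and $\dot f'Va=0$ throughout the support. By (2), $K=\int f(C^{-1}a)'\,d\xi$. Therefore $K$ is a finite linear combination of values of this integrand:
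$$K=\sum_if(x_i)u_i',\qquad u_i=t_iC^{-1}a(x_i),\quad x_i\in\operatorname{supp}\xi .$$
Now $W=VC$ is nonzero and satisfies (5), so $K\in\mathcal Z$.

If $M$ has rank $r$, then $K$ is a sum of $r$ terms $f(x_i)u_i'$. For this sum, (5) consists of at most $r(s+d)$ homogeneous linear equations in $sk$ unknowns. Genericity forces $r(s+d)\ge sk$.

(c) The exceptional set of $Af$ is $A\mathcal Z$. The map $A\mapsto A^{-1}K$ is a submersion, so the preimage of $\mathcal Z$ is null. $\square$

**4. An explicit test of optimality.** Let $\xi$ be regular. For an $s\times s$ matrix $E$, let $V_E$ minimize $Q_\xi(V)$ subject to $K'V=E$. With $\mathbf K=I_s\otimes K$,
$$\operatorname{vec}V_E=\mathbf Q^{-1}\mathbf K(\mathbf K'\mathbf Q^{-1}\mathbf K)^{-1}\operatorname{vec}E. \tag{6}$$

THEOREM 2. *Let $j$ be any information functional and let $\xi$ be regular; for generic $K$ this covers every feasible design. Then $\xi$ is optimal if and only if, for some $E\in\mathcal E(C)$,*
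$$V_E'f(x)f(x)'V_E\le E\qquad\text{for all }x\in\mathcal X. \tag{7}$$
*If $\xi$ is optimal, every certificate $B$ satisfies $BK=V_{K'BK}$.*

PROOF. If (7) holds, then $B_E=V_EE^+V_E'$ satisfies $f'B_Ef\le1$ and $K'B_EK=E$. Lemma 1 gives optimality.

Conversely, let $\xi$ be optimal, and take $B$, $V$ and $E$ as in Lemma 2. If $K'\Delta=0$, that lemma gives
$$Q_\xi(V+\Delta)=Q_\xi(V)+2\langle\Delta,KCE\rangle+Q_\xi(\Delta)=Q_\xi(V)+Q_\xi(\Delta).$$
Hence $V=V_E$. By the Cauchy–Schwarz inequality,
$$V'ff'V=K'Bff'BK\le(f'Bf)K'BK\le E.\qquad\square$$

When $j$ is differentiable, $E=\nabla\log j(C)$ and nothing remains to be chosen. Otherwise only the choice of an $s\times s$ subgradient remains, as it does for nonsingular designs.

Silvey's matrix can now be read off. Under (7), the matrices $V_E'$ and $V_E'K=E$ have the same range. So the nullspace of $V_E'$ and the range of $K$ together span $R^k$. Let the columns of $H$ be a basis of any complement of the range of $M$ inside that nullspace. Then $B_EH=0$, and by Lemma 1 of [PT] the pair $H,B_E$ has the properties required in their Theorem 2. For $s=1$ even (6) is unnecessary.

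COROLLARY 2.1. *Let $K=c$ be a vector and let $\xi$ be regular. Then a basis $H$ of a complement of the range of $M$ can be selected from the columns of the matrices $\dot f(x)$, $x\in\operatorname{supp}\xi$. For every such selection, $\xi$ is $c$-optimal if and only if*
$$\{c'(M+HH')^{-1}f(x)\}^2\le c'M^-c\qquad\text{for all }x\in\mathcal X .$$

PROOF. By regularity, no nonzero vector is orthogonal both to these columns and to the range of $M$. So the selection is possible. Here $E=1/C=c'M^-c$.

If $\xi$ is optimal, Lemma 2 gives $a\ne0$ on the support, and hence $H'V=0$. Thus $(M+HH')V=c$, and the stated inequality is (7).

Conversely, put $V=(M+HH')^{-1}c$. Then $c'V=E$, because $(M+HH')^{-1}$ is a generalized inverse of $M$. Apply Lemma 1 to $B=VV'/E$. $\square$

As an illustration, take $f=(1,t,t^2)'$ on $[-1,1]$ and $c=(0,1,1)'$, the slope at $1/2$. Equal weights at 0 and 1 give $c'M^-c=4$. The Moore–Penrose inverse yields $c'M^+f=2t^2+2t-2$, which equals $-5/2$ at $t=-1/2$ and so fails to confirm optimality. The derivative at 0 is $H=(0,1,0)'$. It yields $4t^2-2$, which is bounded by 2 in absolute value, so the design is optimal.

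Symmetry often makes $K$ exceptional, but then genericity within the symmetry class suffices. Let a compact group act continuously on $\mathcal X$, with continuous orthogonal representations $\Gamma$ on $R^k$ and $\Theta$ on $R^s$. Assume $f(gx)=\Gamma_gf(x)$ and $j(\Theta_gC\Theta_g')=j(C)$. Put
$$\mathcal V=\{V:\Gamma_gV=V\Theta_g\text{ for all }g\}.$$

COROLLARY 2.2. *For almost every $K\in\mathcal V$ of rank $s$, and every invariant feasible design, $Q_\xi$ is positive definite on $\mathcal V$. Condition (7) characterizes optimality of such a design if $E$ is required to commute with $\Theta$ and $V_E$ is the minimizer within $\mathcal V$.*

PROOF. For an invariant design, $C$ commutes with $\Theta$. Thus $V\in\mathcal V$ implies $W=VC\in\mathcal V$. The proof of Theorem 1 now applies to $\Psi_m$ followed by the orthogonal projection onto $\mathcal V$.

If $B$ is a certificate, so is the Haar average $\bar B$ of $\Gamma_gB\Gamma_g'$. Moreover $\bar BK\in\mathcal V$, and $K'\bar BK$ commutes with $\Theta$. Use $\bar B$ in the proof of Theorem 2. $\square$

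Some exceptional set is unavoidable. On a finite region let $c=f(x_0)=(1,0')'$ and $f(x_i)=(b_i,z_i')'$. By Lemmas 1 and 2, the one-point design at $x_0$ is optimal exactly when the inequalities $|b_i+z_i'y|\le1$ have a common solution $y$. This is an arbitrary system of two-sided linear inequalities, and the support says nothing about its solution.

**5. A two-sided theorem of Kiefer–Wolfowitz type.** Call $j$ *smooth* if it is $C^2$ on PD($s$), has positive definite gradient there, and tends to zero as its argument approaches a singular matrix. Examples are $(\det C)^{1/s}$ and Kiefer's means $(s^{-1}\operatorname{tr}C^p)^{1/p}$ with $-\infty<p<0$.

For a smooth $j$ and a regular design put $E=\nabla\log j(C)$ and
$$\delta(\xi)=\max_x\ f(x)'V_EE^{-1}V_E'f(x). \tag{8}$$
Lemma 1 gives $\delta(\xi)\ge1/e(\xi)$. The bound in the other direction needs a compactness statement. With Section 7 in view, we allow the model to vary.

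LEMMA 3. *Let $j$ be smooth and let the models $f_n$ converge uniformly to $f$. Let $\xi_n$ be designs whose efficiencies under $f_n$ tend to one. Then their matrices $C_n$ eventually lie in a compact subset of $\mathrm{PD}(s)$, and every weak limit point of $(\xi_n)$ is optimal for $f$. Certificates $B_n$ for $f_n$ are bounded, and their limit points are certificates for $f$.*

PROOF. By mixing with a nonsingular design, $v$ is the supremum of $j(C)$ over nonsingular designs. For each of these, $C$ is continuous in $f$. So the optimal values satisfy $\liminf v_n\ge v$.

The matrices $C_n$ are bounded, since $KC_nK'\le M_n$. Also $j(C_n)$ is eventually bounded away from zero. This proves the first assertion.

Along a subsequence with $\xi_n\to\xi$ and $C_n\to C_\infty$, we have $M(\xi)\ge KC_\infty K'$. Hence $\xi$ is feasible and
$$v\ge j(C(\xi))\ge j(C_\infty)=\lim v_n\ge v.$$
Thus $\xi$ is optimal, and $v_n\to v$.

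Finally, integrating $f_n'B_nf_n\le1$ against a design that is nonsingular for $f$ bounds $B_n$. The inequalities (3) pass to the limit. $\square$

In particular, an optimal design exists. For a certificate $B$, the matrix $E_*=K'BK$ is therefore positive definite, by Lemma 2. Put
$$U=BKE_*^{-1},\qquad B_*=UE_*U',\qquad\phi=1-f'B_*f. \tag{9}$$
Then $K'U=I_s$, $B_*\le B$ and $K'B_*K=E_*$. So $B_*$ is also a certificate.

THEOREM 3. *Let $j$ be smooth, and suppose that all optimal designs are regular, as they are for generic $K$. There are constants $\varepsilon_0>0$ and $\kappa$, depending on $f$, $K$ and $j$, such that every design with $e(\xi)\ge1-\varepsilon_0$ is regular and satisfies*
$$1/e(\xi)\le\delta(\xi)\le1+\kappa\sqrt{1-e(\xi)}. \tag{10}$$
*For generic $K$, the following statements about a feasible design are equivalent:*

(a) *$\xi$ is optimal.*

(b) *$\xi$ minimizes $\delta$.*

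(c) *$\delta(\xi)=1$.*

*For generic $K$, moreover, $e(\xi_n)\to1$ if and only if $\delta(\xi_n)\to1$.*

PROOF. Let $\varepsilon=1-e(\xi)$ be small, so that $C$ lies in a fixed compact subset of PD($s$), by Lemma 3. Use (4) with the certificate $B_*$. Each of its terms is at most $\varepsilon$.

The first term is $\int\phi\,d\xi$, and $\nabla\phi=-2\dot f'B_*f$. By (2), the second term is $\int(U'f-a)'E_*(U'f-a)\,d\xi$. The third is a nonnegative $C^2$ function of $C$ on PD($s$), with gradient $E_*-e(\xi)E$. Applying (1) to the first and third terms, we obtain
$$\int\|\dot f'B_*f\|^2d\xi\le\kappa\varepsilon,\qquad\int\|U'f-a\|^2d\xi\le\kappa\varepsilon,\qquad\|E-E_*\|^2\le\kappa\varepsilon. \tag{11}$$

Next we bound $Q_\xi$ from below. Let $Q^*_\xi$ be the form obtained on replacing $a$ by $U'f$. It is weakly continuous in $\xi$. At an optimal design it equals $Q_\xi$, by (11), and so is positive definite. By Lemma 3 it is uniformly positive definite for small $\varepsilon$. By (11),
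$$|Q_\xi(V)^{1/2}-Q_\xi^*(V)^{1/2}|\le\kappa\sqrt\varepsilon\,\|V\|.$$
Hence there is $\lambda>0$ such that $Q_\xi(V)\ge\lambda\|V\|^2$ whenever $\varepsilon$ is small enough.

Put $\Delta=V_E-UE$, so that $K'\Delta=0$. As a constrained minimizer, $V_E$ is $Q_\xi$-orthogonal to $\Delta$. Also $\int(Ea)'\Delta'f\,d\xi=0$, by (2). Therefore
$$Q_\xi(\Delta)=-\int\big[\{E(U'f-a)\}'\Delta'f+(\dot f'UEa)'(\dot f'\Delta a)\big]\,d\xi .$$
The Cauchy–Schwarz inequality gives
$$\lambda\|\Delta\|^2\le Q_\xi(\Delta)\le\int\{\|E(U'f-a)\|^2+\|\dot f'UEa\|^2\}\,d\xi .$$
Here
$$\dot f'UEa=\dot f'B_*f+\dot f'UE_*(a-U'f)+\dot f'U(E-E_*)a,$$
and $\int\|a\|^2d\xi=\operatorname{tr}C$ is bounded. So (11) yields $\|\Delta\|^2\le\kappa\varepsilon$. It follows that
$$\|V_EE^{-1}V_E'-B_*\|\le\kappa\sqrt\varepsilon,$$
which proves (10).

For generic $K$, the inequality $\delta\ge1/e$ holds for all feasible designs. The remaining assertions follow from this, from (10), and from the existence of an optimal design. $\square$

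Thus, for generic $K$ and smooth $j$, the rule "stop when $\delta\le1+\eta$" guarantees efficiency at least $1/(1+\eta)$, and it eventually stops every optimizing sequence. The classical function behaves quite differently. At a nonsingular design it is
$$d_g(M)=\max_xf'M^{-1}KCECK'M^{-1}f .$$
The failure that [PT] observed in one example occurs, in an extreme form, whenever Theorem 3 applies to a singular optimum.

COROLLARY 3.1. *Under the hypotheses of Theorem 3, let $M$ be a singular optimal moment matrix. Then there are nonsingular designs with moment matrices tending to $M$ for which $e\to1$ and $\delta\to1$, but $d_g\to\infty$.*

PROOF. Represent $M$ by a finitely supported design, and take $z\ne0$ with $Mz=0$. Regularity, applied to $V=zb'$ with $b\ne0$, gives a support point $x_1$ with $\dot f(x_1)'z\ne0$. Let $w_1$ be its weight. Move this point along a smooth curve $x_1(t)$ on which $z'f$ has nonzero derivative at $t=0$. Then mix the resulting design with a fixed nonsingular design, whose matrix $M_0$ receives weight $\tau=t^{3/2}$. Call the new matrices $M_t$ and $C_t$.

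For vectors $y,h$ and $0<\theta<1$,
$$(y+h)(y+h)'\ge(1-\theta)yy'-\theta^{-1}hh'.$$
Here the displacement $h$ is $O(t)$. With $\theta=t^{1/4}$, the last term is $o(\tau)$. So $M_t\ge(1-\tau)(1-\theta)M$ for small $t>0$, whence $e\to1$ and $\delta\to1$.

Put $U_t=M_t^{-1}KC_t$. Since $z'K=0$,
$$0=z'M_tU_t=(1-\tau)w_1\{z'f(x_1(t))\}f(x_1(t))'U_t+\tau z'M_0U_t .$$
By (11), $U_t'f(x_1(t))$ tends to $a(x_1)$, which is nonzero by Lemma 2. Hence $\|U_t\|$ is at least of order $t/\tau$, which tends to infinity. Since $E\to E_*$ and $f$ spans $R^k$, also $d_g(M_t)\to\infty$. $\square$

**6. Exact removal of the singularity.** Adding a fixed positive definite matrix to $M$ generally changes the optimal design. We now show that adding a small multiple of the information in the derivatives does not, and that for generic $K$ this suffices to remove the singularity.

Consider first the criterion $\operatorname{tr}K'M^-K$, which covers $c$-optimality and $A$-optimality. Following Studden (1971), we work on the product of $\mathcal X$ and the unit sphere of $R^s$, with regression function $F(x,u)=u\otimes f(x)$. Choose $\gamma_0>0$ such that
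$$\gamma_0\|\nabla p\|^2\le1-p^2\qquad\text{whenever }p=y'F\text{ and }\max|p|\le1. \tag{12}$$
This is possible by (1), applied to $1-p$ and $1+p$, because the vectors $y$ in question form a compact set.

For polynomial regression of degree $n$ on $[-1,1]$, one may take $\gamma_0=1/(n^2+1)$. Indeed, the Bernstein–Szegő inequality gives $(\partial p/\partial\theta)^2\le n^2(1-p^2)$ (Borwein and Erdélyi, 1995, Section 5.1), and the squared gradient in $u$ is at most $1-p^2$.

Fix $0<\gamma<\gamma_0$. For a probability measure $\mu$ on the product put
$$N(\mu)=\int(FF'+\gamma\dot F\dot F')\,d\mu,\qquad\Phi_K(\mu)=\sup_y\{2y'\operatorname{vec}K-y'N(\mu)y\}.$$
Thus $\Phi_K=(\operatorname{vec}K)'N^-\operatorname{vec}K$ when $\operatorname{vec}K$ lies in the range of $N$, and $\Phi_K=\infty$ otherwise. It is jointly convex and lower semicontinuous in $(K,\mu)$. For $s=1$ the sphere plays no part, and $N=M+\gamma\int\dot f\dot f'\,d\xi$.

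THEOREM 4. (a) *For every $K$ of rank $s$, the minimum of $\Phi_K$ equals the minimum of $\operatorname{tr}K'M^-K$ over feasible designs. The designs attaining the latter are exactly the $\mathcal X$-marginals of the minimizers of $\Phi_K$.*

(b) *If $K$ is generic, then for some $\eta>0$ the matrices $N(\mu)$ are uniformly positive definite on the set where $\Phi_K\le\min\Phi_K+\eta$.*

PROOF. (a) Let $\rho^2=\min\operatorname{tr}K'M^-K$, with $\rho>0$. Apply (9) to $j(C)=1/\operatorname{tr}C^{-1}$. At an optimal design $E_*=C^{-2}/\rho^2$. So $P=UE_*^{1/2}$ satisfies
$$\|P'f\|\le1,\qquad\langle K,P\rangle=\rho .$$
Put $y=\operatorname{vec}P$ and $p=y'F=f'Pu$. By (12),
$$y'N(\mu)y\le1-(1-\gamma/\gamma_0)\int(1-p^2)\,d\mu .$$
Inserting $\rho y$ in the supremum gives $\Phi_K(\mu)\ge\rho^2$. Equality holds exactly when $p^2=1$ on the support of $\mu$ and $\rho Ny=\operatorname{vec}K$.

Where $p^2=1$, we have $\nabla p=0$ and $P'f=pu$. If this holds on the whole support, then $Ny=\operatorname{vec}(MP)$, where $M$ belongs to the marginal of $\mu$. Thus $\Phi_K(\mu)=\rho^2$ if and only if
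$$u=\pm P'f(x)\ \text{ on }\operatorname{supp}\mu,\qquad\rho MP=K. \tag{13}$$

Likewise, insert $Y=\rho P$ in
$$\operatorname{tr}K'M^-K=\sup_Y\{2\langle K,Y\rangle-\operatorname{tr}Y'MY\}.$$
This shows that $\xi$ is optimal if and only if $\|P'f\|=1$ on its support and $\rho MP=K$. So the marginal of a measure satisfying (13) is optimal. Conversely, every optimal design lifts to such a measure through $u=P'f(x)$.

(b) Let $\mu$ satisfy (13), and suppose $N\operatorname{vec}W=0$. On the support, $f'Wu$ vanishes together with its derivatives in $x$ and along the sphere. That is, $W'f=0$ and $\dot f'Wu=0$ there. By (13), $K$ is a finite linear combination of matrices $f(x)u'$ from the support. Genericity forces $W=0$.

Hence $N$ is positive definite at every minimizer. Weak compactness and lower semicontinuity give the uniform statement. $\square$

The determinant criterion reduces to a linear one with variable weights, in the spirit of Dette (1993).

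COROLLARY 4.1. *The designs minimizing $\det K'M^-K$ are exactly the marginals of the measures $\mu$ occurring in the minimizing pairs $(\mu,R)$ of the convex function*
$$\Phi_{KR}(\mu)-2\log\det R,\qquad R\in\mathrm{PD}(s).$$
*For generic $K$, every such pair has $N(\mu)$ nonsingular.*

PROOF. For $\Sigma\in\mathrm{PD}(s)$,
$$\min_R\{\operatorname{tr}R\Sigma R-2\log\det R\}=s+\log\det\Sigma .$$
Take $\Sigma=K'M^-K$, interchange the two minimizations, and apply Theorem 4 to $KR$. This matrix is generic whenever $K$ is. $\square$

For generic $K$, therefore, these problems can be posed so that the objective is infinitely differentiable in its matrix arguments near every solution. Approximate minimizers of $\Phi_K$ need some care: their marginals approach the set of optimal designs weakly, but they need not themselves be feasible.

**7. Which singular designs persist.** We finally fix $K$ and vary the model. The $C^\infty$ maps $f:\mathcal X\to R^k$ that span $R^k$ are given the $C^2$ topology. All the examples of smooth criteria in Section 5 satisfy the hypothesis below.

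THEOREM 5. *Let every component of $\mathcal X$ have dimension $d\ge1$. Let $j$ be smooth, with $\log j$ strictly concave on $\mathrm{PD}(s)$.*

(a) *For $f$ in an open dense set, the optimal design is unique and regular, and its support is finite and of locally constant size.*

(b) *The set of models having an optimal design of rank $r$ has an interior point if and only if*
$$s\le r\le k\qquad\text{and}\qquad r(s+d)\ge sk. \tag{14}$$

PROOF. Call $f$ *nondegenerate* if it has a regular optimal design $\xi$, with finite support $x_1,\dots,x_m$, such that:

(i) the function $\phi$ of (9) has no other zeros, and has positive definite Hessian at each $x_i$;

(ii) the matrices $f(x_i)f(x_i)'U$ are linearly independent.

By Lemma 2 and Theorem 2, $E_*$ and $U$ are then the same for all certificates.

*Uniqueness.* By (4), every optimal design is carried by the $x_i$. Its matrix $C$ is determined by $\nabla\log j(C)=E_*$. By (2) and (11) it satisfies $MU=KC$. In view of (ii), this determines its weights.

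*Openness.* Let $f_n\to f$, with $f$ nondegenerate. Choose optimal designs $\xi_n$ and certificates for $f_n$. Lemma 3 gives $\xi_n\to\xi$, $U_n\to U$, and $\phi_n\to\phi$ in $C^2$.

For large $n$, the nonnegative function $\phi_n$ has positive definite Hessian in a small fixed coordinate ball about each $x_i$, and is positive outside these balls. So it has at most one zero in each ball and none elsewhere. Since $\xi_n\to\xi$, each ball contains a support point of $\xi_n$. This proves (i), with the same $m$. Condition (ii) and regularity persist by continuity, since $a=U_n'f_n$ on the support of $\xi_n$.

*Density.* By Theorem 1(c), an arbitrarily small linear change of $f$ makes $K$ generic. Take a finitely supported optimal design with the fewest points.

Suppose $\sum t_if(x_i)f(x_i)'U=0$ with $t\ne0$. The inner product with $UE_*$ gives $\sum t_i=0$. Moving the weights in the direction $t$ preserves $MU=KC$. Together with $K'U=I_s$, this equation ensures feasibility and leaves $C$ unchanged. One weight could thus be removed, a contradiction. So (ii) holds.

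Now take a smooth $\psi\ge0$ whose zeros are exactly the $x_i$, with positive definite Hessians there. Replace $f$ by $(1-\varepsilon\psi)f$, with $\varepsilon>0$ small. This changes neither $M$ nor $Q_\xi$, and $B_*$ still certifies optimality, by Lemma 1. The new function $1-(1-\varepsilon\psi)^2(1-\phi)$ satisfies (i). This proves (a).

The necessity of (14) follows from Theorem 1(b) and (c). For sufficiency we construct a nondegenerate model with $r$ support points whose regression vectors are independent. By the openness argument, nearby models then have optimal designs of rank $r$. After a linear change of coordinates we may assume $K=(I_s,0)'$.

Let $E=\nabla\log j(I_s)$, so that $\operatorname{tr}E=1$. Choose an $r\times r$ orthogonal matrix with rows $(b_i',h_i')$, where $b_i\in R^s$ and any $s$ of the $b_i$ are independent. One is obtained by orthonormalizing the columns of a Vandermonde matrix. Put
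$$w_i=b_i'Eb_i,\qquad a_i=b_i/\sqrt{w_i}.$$
Then $\sum w_i=1$ and $a_i'Ea_i=1$.

List the indices $1,\dots,k-r$, repeating each $s$ times in succession, and deal the list cyclically into $r$ sets $S_1,\dots,S_r$. By (14), each set receives at most $d$ indices, and each index lies in $s$ different sets.

Choose distinct points $x_1,\dots,x_r$ and smooth functions $0\le\chi_i\le1$ with disjoint supports. Let $\chi_i$ equal 1 only at $x_i$, where it has a nondegenerate maximum. Let $f$ consist of three blocks $f_1,f_2,f_3$, of lengths $s$, $r-s$ and $k-r$, such that
$$f_1=\sum_i\chi_ia_i,\qquad f_2(x_i)=h_i/\sqrt{w_i},\qquad f_3(x_i)=0 .$$
Let the nonzero columns of $\dot f_3(x_i)$ be the coordinate vectors indexed by $S_i$. Then $f$ spans $R^k$.

The design with weights $w_i$ has $M=\operatorname{diag}(I_r,0)$, $C=I_s$ and $a(x_i)=a_i$. The matrix $B=\operatorname{diag}(E,0)$ satisfies $f'Bf=\sum\chi_i^2\le1$. So the design is optimal, and (i) and (ii) hold.

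It remains to check regularity. If $Q_\xi(V)=0$, then $MV=0$, so the first $r$ rows of $V$ vanish. Row $r+l$ is orthogonal to $a_i$ whenever $l\in S_i$. There are $s$ such vectors, and they are independent. Hence $V=0$. $\square$

Condition (14) admits $r=k-1$ whenever $s<k$. One continuous factor and one nuisance parameter are thus enough for singular optimal designs to occupy an open set of models, throughout which the explicit test and the bound (10) apply.
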